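# ONE-PASS LASSO SCREENING TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Screening shrinks a lasso problem by discarding codewords that cannot appear in its solution. The dome test and its successors read the whole dictionary before discarding anything. We determine exactly which codewords can be discarded while the rest of the dictionary is still unknown. The answer is a convex region test bounded by a limaçon. Its survivors form the minimal summary from which the lasso can be solved exactly in one pass, and it has closed form restrictions that store three vectors. For leave-one-out problems on $n$ vectors in a fixed dimension $p\ge7$, the worst case average number of survivors has order exactly $\lambda^{-(p-3)/2}$, with an upper bound independent of $n$. In contrast, every two-pass test that uses the same correlations as the dome test can be forced to keep $(n-2)/4$ codewords on average.

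***Index Terms***— Lasso, Safe screening, Streaming algorithms.

## 1. INTRODUCTION

Given unit vectors $x,b_1,\dots,b_m\in\mathbb R^p$, with $p\ge2$ and $0<\lambda<1$, the lasso represents $x$ in terms of the codewords $b_i$ by solving

$$\min_w\ \tfrac12\Big\|x-\sum_i w_ib_i\Big\|^2+\lambda\sum_i|w_i|.\tag{1}$$

A screening test certifies that some weights vanish, so that those codewords need not be loaded into the solver.

The SAFE rule [2] rejects $b_i$ if $|x^Tb_i|<\lambda+\lambda/\lambda_{\max}-1$, where $\lambda_{\max}=\max_i|x^Tb_i|$. The stronger dome test of Xiang and Ramadge [1] stores three vectors and makes two passes. The first finds a signed codeword $b_*$ attaining $\lambda_{\max}$, and the second tests $x^Tb_i$ and $b_*^Tb_i$. Later tests [3] include EDPP [4], Sasvi [5], the gap safe rules [6], dynamic Sasvi [7] and the Hölder dome [8]. They start from a dual feasible point, normally obtained by reading every codeword. Online grafting [9] does discard features on arrival, but without a safety guarantee, and the online screening of [10] streams observations rather than codewords.

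Can the first pass be dropped? A rejection must then be *irrevocable*: it must stay correct whichever unit vectors arrive later. The same requirement arises when a dictionary grows, or is split among machines. Using the running maximum in place of $\lambda_{\max}$ is unsafe (§3.2). One can instead use the regions of [5, 7, 8] with the point $x$, which is always dual feasible, but this gives only a sufficient condition.

We give a necessary and sufficient condition. We then show that the resulting one-pass test can keep far fewer codewords than the two-pass tests. Section 2 introduces the bounding region, §3 derives the test and its restrictions, §4 counts the survivors, and §5 concludes.

## 2. PRELIMINARIES

A *pool* is a finite set $\mathcal B=-\mathcal B$ of unit vectors. A dictionary defines the pool $\{\pm b_i\}$, with repetitions merged. We assume that no pool contains $x$, since that codeword would solve (1) by itself. Put

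$$y=x/\lambda,\qquad \mathcal F(\mathcal B)=\{\theta: b^T\theta\le1\text{ for all }b\in\mathcal B\}.$$

We use lasso duality in the following form [3]. The dual solution $\tilde\theta$ is the projection of $y$ onto $\mathcal F(\mathcal B)$, and the optimal value is $\frac12-\frac{\lambda^2}2\|y-\tilde\theta\|^2$. Nonnegative weights $\lambda\omega_b$ on the pool are optimal if and only if some $\theta\in\mathcal F(\mathcal B)$ satisfies

$$y-\theta=\sum_b\omega_bb,\qquad \omega_b>0\Rightarrow b^T\theta=1.\tag{2}$$

In that case $\theta=\tilde\theta$.

Call $b\in\mathcal B$ *live* if it has positive weight in some solution for some pool containing $\mathcal B$. A codeword can be rejected irrevocably when neither of its signs is live.

Our bounding region is

$$\mathcal L=\{\theta:\psi(\theta)>0\},\qquad \psi(\theta)=\theta^T(y-\theta)-\|y-\theta\|.$$

It is open and convex, because $\psi$ is concave. Writing $\theta=y-\ell e$ with $\|e\|=1$ and $\ell\ge0$, it becomes $0<\ell<x^Te/\lambda-1$. This is the inner loop of a limaçon, rotated about the axis $x$. It is also the intersection of the open balls of [5] with diameters $[\theta_0,y]$, over all $\|\theta_0\|\le1$.

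If $\|\theta\|>1$, the unit vectors $b$ with $b^T\theta>1$ form an open spherical cap. Let $r=\arccos(1/\|\theta\|)$ be its angular radius and $\alpha$ the angle from its center to $x$. Then $\theta\in\mathcal F(\mathcal B)$ means that the cap is *empty* of pool elements.

**Lemma 1.** *We have $\theta\in\mathcal L$ if and only if $\|\theta\|>1$ and*

$$\sin(r-\alpha)>\lambda\tan r.\tag{3}$$

*In that case*

$$\alpha<(1-\lambda)r,\qquad \sin\tfrac\alpha2<(1-\lambda)\sin\tfrac r2,\qquad x^T\theta-1>\tfrac\lambda2(\|\theta\|^2-1).\tag{4}$$

*Proof.* By Cauchy–Schwarz, $\psi(\theta)>0$ requires $\|\theta\|>1$. Choose plane coordinates with $\theta=(\sec r,0)$ and $x=(\cos\alpha,\sin\alpha)$, and let $z=y-\theta$. Since $z_2\ge0$, the inequality $z_1\sec r>\|z\|$ is equivalent to $z_1\sin r>z_2\cos r$, which is (3).

Now (3) forces $\alpha<r$, and then $r-\alpha>\lambda r$. Using $\cos r\le\cos^2\frac r2$, it also gives

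$$\lambda<\frac{\sin(r-\alpha)\cos r}{\sin r}\le\frac{2\sin\frac{r-\alpha}4\cos\frac r2}{\sin\frac r2}\le\frac{2\sin\frac{r-\alpha}4\cos\frac{r+\alpha}4}{\sin\frac r2}=1-\frac{\sin\frac\alpha2}{\sin\frac r2}.$$

Finally, $\theta^Tz>\|z\|\ge x^Tz$ rearranges to $(1+1/\lambda)(x^T\theta-1)>\|\theta\|^2-1$. ∎

**Lemma 2.** *Let $\theta\in\mathcal L$, and let $b$ be a unit vector with $b^T\theta=1$. There is a unit vector $c\ne\pm b$ with $c^T\theta=1$ and $y-\theta=\omega b+\omega'c$ for some $\omega,\omega'>0$. Neither $b$ nor $c$ equals $\pm x$.*

*Proof.* The point $g=(y-\theta)/(\theta^T(y-\theta))$ has $\|g\|<1$ and $g^T\theta=1$. Extend the segment from $b$ through $g$ until it meets the unit sphere again, at $c$. The last claim holds because $x^T\theta>1$. ∎

## 3. THE LIMAÇON TEST

A *witness* for $b\in\mathcal B$ is a point $\theta\in\mathcal F(\mathcal B)\cap\mathcal L$ with $b^T\theta=1$. The *limaçon test* rejects a codeword if neither sign has a witness. Executing it means maximizing the concave function $\psi$ over a polyhedron.

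**Theorem 1.** *For $b\in\mathcal B$ the following are equivalent:*

*(i) $b$ is live;*

*(ii) $b$ has a witness;*

*(iii) one codeword can be added so that (1) has a unique solution, in which $b$ has positive weight.*

*Hence the limaçon test is the strongest irrevocable test.*

*Proof.* (i)⇒(ii). Take $\theta$ and $\omega$ from (2) for the larger pool. Then $\theta\in\mathcal F(\mathcal B)$, $b^T\theta=1$, and

$$\psi(\theta)=\sum_a\omega_a-\Big\|\sum_a\omega_aa\Big\|.$$

This is positive unless $b$ alone has positive weight. In that case write $\theta=b+\xi$ with $\xi\perp b$. We have $\xi\ne0$ because $b\ne\pm x$. Since $b\in\mathcal F(\mathcal B)$, the point $\theta-t\xi$ is feasible for $0\le t\le1$. It is a witness for small $t>0$, because

$$\psi(\theta-t\xi)=\omega_b+t(1-t)\|\xi\|^2-\sqrt{\omega_b^2+t^2\|\xi\|^2}>0.$$

(ii)⇒(iii). Move the witness slightly toward $b$. It remains a witness, and every other constraint becomes strict, since $a^Tb<1$ for $a\ne b$. Add the codeword $c$ of Lemma 2. By (2), the witness is the new dual solution, and every primal solution is supported on the independent vectors $b,c$.

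(iii)⇒(i) is immediate. ∎

A rejection at $\lambda$ also holds at every larger parameter. Indeed, for $\theta\in\mathcal L$ the slope of $\psi(\theta)$ as a function of $1/\lambda$ is at least $x^T\theta-1>0$, so $\mathcal L$ grows as $\lambda$ decreases.

Geometrically, $b$ is live when it lies on the rim of an empty cap that contains $x$ to the depth required by (3). As $\lambda\downarrow0$, the live vectors become the natural neighbors of $x$ [11]. Stable Delaunay graphs [12] impose a related robustness condition in the plane.

Let the *reserve* $\mathcal K(\mathcal B)$ consist of the live vectors and their negatives. We measure its size in codewords.

**Theorem 2.** *For all pools,*

$$\mathcal K(\mathcal A\cup\mathcal B)=\mathcal K(\mathcal K(\mathcal A)\cup\mathcal B).\tag{5}$$

*Moreover, $\mathcal K(\mathcal A)=\mathcal K(\mathcal A')$ if and only if $\mathcal A\cup\mathcal B$ and $\mathcal A'\cup\mathcal B$ have the same optimal value for every pool $\mathcal B$.*

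*Proof.* Let $\mathcal U(\mathcal A)=\mathcal F(\mathcal A)\cap\mathcal L$. This set contains $tx$ for $t$ slightly above $1$.

First, $\mathcal U(\mathcal K(\mathcal A))=\mathcal U(\mathcal A)$. Otherwise, join $tx$ to a point $\theta\in\mathcal U(\mathcal K(\mathcal A))\setminus\mathcal F(\mathcal A)$. The segment lies in $\mathcal L$. It leaves $\mathcal F(\mathcal A)$ at a witness for some $b$ with $b^T\theta>1$, a contradiction.

Second, $\mathcal U$ determines $\mathcal K$. Suppose $\mathcal U(\mathcal A)=\mathcal U(\mathcal A')$ and $b$ is live in $\mathcal A$. Choose a witness at which only $b$ is tight. Near this point $\mathcal F(\mathcal A')$ coincides with the half-space $b^T\theta\le1$, so $b$ belongs to $\mathcal A'$ and is live there. Since $\mathcal U(\mathcal A\cup\mathcal B)=\mathcal U(\mathcal A)\cap\mathcal U(\mathcal B)$, these two facts prove (5).

Every solution for $\mathcal A\cup\mathcal B$ is supported on $\mathcal K(\mathcal A)\cup\mathcal B$, so equal reserves give equal values. If the reserves differ, we may take $\theta\in\mathcal U(\mathcal A)\setminus\mathcal U(\mathcal A')$, exchanging the pools if necessary. Choose a unit $b$ with $b^T\theta=1$, take $c$ from Lemma 2, and let $\mathcal B=\{\pm b,\pm c\}$. Then $\theta$ is the dual solution for both $\mathcal B$ and $\mathcal A\cup\mathcal B$. It is infeasible for $\mathcal A'\cup\mathcal B$, whose dual solution is therefore strictly farther from $y$. ∎

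Thus (1) can be solved exactly in one pass, in any order, by holding only the current reserve. Reserves computed on separate machines can be merged by (5). Conversely, the state of any deterministic one-pass algorithm that always returns the optimal value must determine the reserve.

### 3.1. The test restricted to two correlations

To match the footprint of the dome test, store only $x$, the arriving codeword $b$, and an *anchor* $a$, such as the signed codeword most correlated with $x$ so far. Apply Theorem 1 to the pool $\{\pm a,\pm b\}$. This is the strongest irrevocable test based on $x^Ta$, $x^Tb$ and $a^Tb$, since that pool could be everything seen so far.

To execute it, maximize $\psi$ subject to $b^T\theta=1$. If the maximizer violates $|a^T\theta|\le1$, repeat with the violated constraint as an equality. In either case the equalities fix the component $z_0$ of $y-\theta$ in the span $V$ of their normals. With $\eta=\operatorname{dist}(y,V)$, the maximum is

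$$y^Tz_0-\|z_0\|^2+\max_{t\ge0}\Big(\eta t-t^2-\sqrt{\|z_0\|^2+t^2}\Big).$$

The optimal $t$ is zero or a root of a quartic, so the pass costs $O(mp)$. There is also a simple sufficient condition.

**Theorem 3.** *If $a,b\in\mathcal B$ are distinct and*

$$\|x-b\|\ge\|x-a\|+(1-\lambda)\|a-b\|,\tag{6}$$

*then $b$ is not live.*

*Proof.* Suppose $b$ has a witness $\theta$, and let $o=\theta/\|\theta\|$. Its cap is empty, so $\|o-a\|\ge\|o-b\|$. By (4), $\|o-x\|<(1-\lambda)\|o-b\|$. Ptolemy's inequality states that

$$\|x-b\|\,\|o-a\|\le\|x-a\|\,\|o-b\|+\|a-b\|\,\|o-x\|.$$

Dividing by $\|o-a\|$ contradicts (6). ∎

Ptolemy's inequality has been used for pruning in similarity search [13]. To compare (6) with [1, Theorem 1], take $a=b_*$, $A=\|x-a\|$ and $S=\|a-b\|$. Up to fourth order terms in $A$ and $S$, the dome test excludes $b$ when

$$\|x-b\|^2>A^2+2(1-\lambda)AS+(1-\lambda)S^2.$$

Rule (6) lowers the last coefficient to $(1-\lambda)^2$, and it allows any anchor.

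### 3.2. The test restricted to $x^Tb_i$

Let $\lambda_a=x^Ta$ be the largest correlation in the pool seen so far, including the codeword under test. Define

$$t=\max\Big\{\lambda_a,\ \lambda,\ \sqrt{1+2\lambda^2}-\lambda\Big\},\qquad v=t-\frac{2(1-t^2)(t-\lambda)}{\lambda^2+1-t^2}.$$

**Theorem 4.** *Rejecting $b$ when $|x^Tb|\le v$ is the strongest irrevocable test based on $\lambda_a$ and $|x^Tb|$. When $t=\lambda_a$, it cannot be improved even if $\lambda_a$ is known to be the final $\lambda_{\max}$.*

*Proof.* Let $h(\gamma)=2\arctan(\sin\gamma/\lambda)-\gamma$ on $[0,\pi/2]$. Differentiation shows that $h$ increases until $\cos\gamma=\sqrt{1+2\lambda^2}-\lambda$ and then decreases. Also $v=\cos h(\arccos t)$.

Let $b$ be live, at angle $\beta$ from $x$, and put $\gamma=r-\alpha$ for a witness. Its cap omits $a$, so $\cos\gamma\ge\lambda_a$. From (3) and $r\ge\gamma$ we get $\cos\gamma>\lambda$. Hence

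$$\beta\le r+\alpha=2r-\gamma<h(\gamma)\le h(\arccos t),$$

and $x^Tb>v$.

Conversely, let $v<\cos\beta\le\lambda_a$ with $\beta\le\pi/2$, and put $\gamma=\arccos t$. Place $x,b,a$ in a plane at polar angles $0,\beta,-\arccos\lambda_a$. The arc $(-\gamma,\beta)$ defines an empty cap, which satisfies (3) because $\beta<h(\gamma)$. So $b$ is live. The codeword supplied by Lemma 2 is the other endpoint of the arc. If $t=\lambda_a$, that endpoint is $a$, so $b$ already has positive weight in the dictionary $\{a,b\}$. ∎

Setting $\lambda_a=0$ in the formula gives a test that needs no information about other codewords. For $\lambda\ge1/\sqrt2$ its threshold is $\lambda$. For smaller $\lambda$, putting $k=\lambda/t$ gives $v=t(3k-1-k^2)$ and $\lambda^2=k^2/(1+2k-k^2)$. It follows that a codeword orthogonal to $x$ can enter a lasso solution if and only if

$$\lambda<\Big(\tfrac{\sqrt5-1}2\Big)^{5/2}\approx0.3003.$$

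For example, take $\lambda=1/4$, $\lambda_a=0.3$ and $x^Tb=0$. Such a codeword can be live. Yet SAFE, and hence the dome test, rejects it if $\lambda_a$ is used as $\lambda_{\max}$.

At the parameters $\lambda=0.5$, $\lambda_{\max}=0.8$ examined in [1], the restricted dome test has threshold $0.162$. The ball with diameter $[x,y]$ gives $0.333$. Theorem 4 gives $0.430$ from the start of the pass and $0.446$ once $b_*$ has arrived.

## 4. REJECTION POWER

We compare the reserve with the survivors of *two-correlation tests*. These are safe tests whose decision on $b_i$ depends only on $\lambda$, $\lambda_{\max}$, $x^Tb_i$ and $b_*^Tb_i$. They include SAFE, the dome test, and the tests of [4, 5] started at $\lambda_{\max}$. Any such test must keep $b_i$ if it has nonzero weight in the dictionary $\{b_*,b_i\}$.

### 4.1. Leave-one-out problems

In the experiments of [1], each of $n$ data vectors serves in turn as the target, with the others as the dictionary. We allow any data set of pairwise nonparallel unit vectors.

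**Proposition 1.** *For every $\lambda$ and even $n$, there is a planar data set on which every two-correlation test keeps at least $(n-2)/4$ codewords on average.*

*Proof.* Fix $\tau\in(\lambda,1)$ and a small $q>0$. Use the polar angles $q^j$ and $(1+\tau)q^j$ for $1\le j\le n/2$. For the target at $q^j$, the vector $b_*$ is at angular distance $\phi=\tau q^j$. The $n-2j$ vectors of larger index lie on the opposite side, at distances $\beta\in(\phi,q^j)$.

As $\phi\to0$, we have $h(\phi)/\phi\to2/\lambda-1>1/\tau$. So $\beta<h(\phi)$ when $q$ is small, and the construction in Theorem 4 shows that all these vectors must be kept. Sum over $j$ and divide by $n$. ∎

To bound the reserve, we count the targets that keep a given codeword, as Stone [14] did for nearest neighbors. The count uses an anisotropic, multiscale form of Dudley's packing argument [15]; see [16] for related volume-sensitive bounds. Below, $C_d$ and $c_d$ denote positive constants depending only on $d$.

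**Lemma 3.** *Let $d\ge3$ and $0<\varepsilon<1$. Suppose $N$ pairs $u_j,\xi_j\in\mathbb R^d$ satisfy*

$$u_l^T\xi_j\le1\quad(l\ne j),\qquad u_j^T\xi_j\ge1+\varepsilon\|u_j\|^2\|\xi_j\|^2.\tag{7}$$

*Suppose also that, in some orthonormal basis, $|(\xi_j)_i|\le\sigma_i\|\xi_j\|$ for all $i,j$, where $\varepsilon\le\sigma_i\le1$ and $\sigma_1=\sigma_2=\sigma_3=1$. Then*

$$N\le C_d\,(\sigma_1\cdots\sigma_d)^{1/2}\,\varepsilon^{-(d-1)/2}.$$

*Proof.* Let $D=\operatorname{diag}(\sqrt{\sigma_i})$, $Q=D[-1,1]^d$, $v_j=Du_j$ and $\eta_j=D^{-1}\xi_j$. On $\mathbb R^{d+1}$ define $L_j(w,s)=v_j^Tw-\|v_j\|s$. The cones

$$\Gamma_j=\{L_j>L_l\text{ for all }l\ne j\}$$

are disjoint. We bound from below the volume that each occupies in a fixed box.

Fix $j$ and drop that index. Put $X=\|\xi\|$, $\rho=\|u\|X$ and $g=\|v\|/\|u\|$. By (7), $1\le\rho\le1/\varepsilon$. Choose a plane $\Pi\perp v$ inside the span of the first three coordinates. Let $Z$ consist of the points

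$$w=\eta+tv/\|u\|+q_1+q_2$$

with $X\le t\le2X$, with $q_1\in\Pi$ and $\|q_1\|\le X\sqrt{\varepsilon\rho}$, and with $q_2\perp v,\Pi$ and $\|q_2\|\le X\sqrt\varepsilon$. Then

$$Z\subset5XQ,\qquad \operatorname{vol}Z=c_dX^dg\rho\,\varepsilon^{(d-1)/2}.$$

For $w\in Z$, set $s(w)=(v^Tw-1)/\|v\|$. By (7), $s(w)\ge tg+\varepsilon\rho X/g$. Hence

$$s(w)^2>t^2g^2+2\varepsilon\rho X^2\ge\|w-\eta\|^2.$$

For $l\ne j$ it follows that

$$L_l(w,s(w))\le v_l^T\eta+\|v_l\|\big(\|w-\eta\|-s(w)\big)<1=L_j(w,s(w)).$$

So $\Gamma_j$ contains the pyramid $P=\{\tau(w,s(w)):0<\tau\le1,\ w\in Z\}$. A shear moves its base to the constant height $-1/\|v\|$, which gives

$$\operatorname{vol}P=\frac{\operatorname{vol}Z}{(d+1)\|v\|}=c_dX^{d+1}\varepsilon^{(d-1)/2}.$$

Since $0<s(w)\le\|w\|$, the rescaled pyramid $P/X$ lies in $\Gamma_j$ and in the box $5Q\times[0,5\sqrt d]$. This box has volume $C_d(\sigma_1\cdots\sigma_d)^{1/2}$, and the bound follows. ∎

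**Theorem 5.** *Let $p\ge7$. For every data set, the average size of the leave-one-out reserves is at most $C_p\lambda^{-(p-3)/2}$. For every $\lambda\le1/5$, some data set has average at least $c_p\lambda^{-(p-3)/2}$.*

*Proof.* Put $d=p-1$ and $\varepsilon=\lambda/4$. Draw an edge from a target $x$ to each signed data vector $b$ that is live for it. For each edge fix a witness $\theta=b+\xi$, where $\xi\perp b$. Call $\|\xi\|=\tan r$ the length of the edge and $\xi/\|\xi\|$ its direction.

Fix $b$, and let $x_j$ be the targets of the edges into it. Define

$$u_j=\frac{x_j-(x_j^Tb)b}{1-x_j^Tb}\in b^\perp.$$

Then $x_l^T\theta_j-1=(1-x_l^Tb)(u_l^T\xi_j-1)$ and $\|u_j\|^2\le2/(1-x_j^Tb)$. Feasibility of the witnesses and the last inequality in (4) therefore give (7).

Call an edge into $b$ *fat* if, among the edges into $b$ that are at least as long, some $d$ have directions with absolute determinant at least $\varepsilon^{5/3}$. Otherwise call it *thin*. We count thin edges by their codeword and fat edges by their target.

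*Thin edges.* Any $d$ thin edges into $b$ have absolute determinant below $\varepsilon^{5/3}$, since otherwise the shortest would be fat. Apply Gram–Schmidt to the directions of these edges, always choosing the one farthest from the current span. The successive distances satisfy $1=\delta_1\ge\dots\ge\delta_d\ge0$ and $\prod\delta_i<\varepsilon^{5/3}$. In the resulting basis, completed if necessary, the $i$th coordinate of every direction is at most $\delta_i$ in absolute value. Since $d\ge6$,

$$\prod_{i\ge4}\delta_i\le\Big(\prod_{i\ge2}\delta_i\Big)^{(d-3)/(d-1)}\le\varepsilon.$$

Take $\sigma_1=\sigma_2=\sigma_3=1$ and $\sigma_i=\max(\delta_i,\varepsilon)$ for $i\ge4$. Either some $\sigma_i$ equals $\varepsilon$, or their product is $\prod_{i\ge4}\delta_i$. In both cases $\prod\sigma_i\le\varepsilon$. By Lemma 3, at most $C_d\varepsilon^{-(d-2)/2}$ thin edges enter $b$.

*Fat edges.* Fix a target $x$, at angle $\phi$ from the nearest element of its pool. For an edge from $x$ to $b$, put $R=\min(1,\tan r)$, so that $r\le2R$. We have $\phi\le\angle(x,b)<2r$. Emptiness of the cap gives $r-\alpha\le\phi$. With (3), these imply

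$$\phi/4<R<\phi/\lambda.\tag{8}$$

If the edge is fat, let $e_1,\dots,e_d$ be directions certifying this. Project the open simplex with vertices $b,b+Re_1,\dots,b+Re_d$ radially onto the sphere, and call its image $T_b$. As $R\le1$, the area of $T_b$ is at least $c_d\varepsilon^{5/3}R^d$. Also, $T_b$ lies within angle $5R$ of $x$.

Every point of the simplex is a convex combination of $b$ and $d$ witnesses, with positive weight on $b$. Each witness is feasible for all signed data vectors except those of its own target. Hence, for $o\in T_b$, at most $2d$ signed data vectors $a\ne b$ have $a^To\ge b^To$. No point $o$ can then belong to more than $2d+1$ of the sets $T_b$, as one sees by choosing the $b$ with smallest $b^To$.

Comparing areas, at most $C_d\varepsilon^{-5/3}$ fat edges leave $x$ with $R$ in a given dyadic interval. By (8), at most $C_d\varepsilon^{-5/3}\log(4/\lambda)$ leave $x$ in total.

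There are $n$ targets and $2n$ signed vectors, and $(d-2)/2\ge2>5/3$. The two counts prove the upper bound.

*Lower bound.* We adapt the familiar construction of dense Delaunay graphs from orthogonal spheres. Write $\mathbb R^p=\mathbb R^{p-2}\oplus\mathbb R^2$. A maximal packing of the unit sphere of the first factor gives $N\ge c_p\lambda^{-(p-3)/2}$ vectors $x_j$ with $|x_j^Tx_l|\le1-3\lambda$ for $j\ne l$. Add $N$ nonparallel unit vectors $b_i$ from the second factor.

For the target $x_j$, the point $\theta=(1+3\lambda)x_j+b_i$ is feasible, satisfies $b_i^T\theta=1$, and has

$$\psi(\theta)\ge3\lambda(1/\lambda-1-3\lambda)-2=1-3\lambda-9\lambda^2>0.$$

So half of the targets have reserves of size at least $N$. ∎

Suppose the target is chosen uniformly from the data set and the other $m$ vectors arrive in random order. Let $M=C_p\lambda^{-(p-3)/2}$. Applying Theorem 5 to the target and the first $k$ arrivals shows that the reserve has expected size at most $M$ at every time. By symmetry, the $k$th arrival is admitted with probability at most $M/k$. So at most $M(1+\ln m)$ codewords are ever admitted, in expectation.

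### 4.2. Random dictionaries

**Theorem 6.** *Let $b_1,\dots,b_m$ be independent and uniform on the sphere, let $d=p-1$, and let $N_m$ be the size of the reserve. For every $m\ge2$,*

$$\mathbb EN_m\le4e\,\big(1+d\ln(2p+1)\big)(2-\lambda)^d.$$

*Also $\liminf_{m\to\infty}\mathbb EN_m\ge(2-\lambda)^d$. For every two-correlation test, the expected number of survivors has lower limit at least $\lambda^{-d}$.*

*Proof.* Let $\mu(r)$ be the normalized measure of a cap of radius $r$. Its density is proportional to $\sin^{d-1}r$. Thus $\mu(kr)\le k^d\mu(r)$ for $k\ge1$, with asymptotic equality as $r\to0$.

Suppose $b_1$ is live and at angle $\beta$ from $x$. By (4), the cap of a witness contains $x$ and has radius above $\rho=\beta/(2-\lambda)$. So it contains a cap of radius $\rho$ centered within $\rho$ of $x$. The possible centers have a $(\rho/p)$-net of size at most $J=(2p+1)^d$, and some net point is the center of an empty cap of radius $\rho d/p$. That cap has measure at least $\mu(\beta)/A$, where $A=e(2-\lambda)^d$. Since $\mu(\beta)$ is uniform on $[0,1]$,

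$$\Pr(b_1\text{ is live})\le\int_0^1\min\{1,Je^{-(m-1)u/A}\}\,du\le\frac{A(1+\ln J)}{m-1}.$$

Summing over the $2m$ signed codewords proves the upper bound.

Next fix $1<k<2-\lambda$. For a signed codeword at angle $\beta$ from $x$, take the cap of radius $\beta/k$ that has it on its rim and is centered on the arc joining it to $x$. This cap satisfies (3) for all $\beta$ below some small $\beta_0$. Therefore

$$\mathbb EN_m\ge2m\int_0^{\beta_0}\big(1-2\mu(\beta/k)\big)^{m-1}d\mu(\beta)\longrightarrow k^d.$$

Let $k\uparrow2-\lambda$.

Finally, let $\phi=\arccos\lambda_{\max}$, and suppose $\phi$ is small. The dual solution for $b_*$ alone is $y-(\lambda_{\max}/\lambda-1)b_*$. Its cap has radius $r_*=\arctan(\sin\phi/\lambda)$. A two-correlation test must keep $b_*$ and every codeword with a sign in this cap. Given $b_*$, their expected number is at least

$$1+2(m-1)\big(\mu(r_*)-\mu(\phi)\big).$$

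Now $2m\mu(\phi)$ converges in distribution to an exponential variable of mean one, and $\mu(r_*)/\mu(\phi)\to\lambda^{-d}$ in probability. Fatou's lemma gives the last claim. ∎

Since $\lambda(2-\lambda)<1$, the reserve of a sufficiently large random dictionary is smaller than the output of any two-correlation test by a factor exponential in $p$.

## 5. CONCLUSION

A codeword can be discarded before the dictionary is complete exactly when its two dual facets miss the limaçon region. Otherwise one further codeword can bring it into the solution. The survivors form a mergeable summary that every exact deterministic one-pass solver must encode. We determined its worst case leave-one-out size up to constants for each $p\ge7$, and its size for large random dictionaries up to a factor $O(p\log p)$.

The full test holds the reserve in memory and solves convex programs, while its restrictions have the linear time and three-vector footprint of the dome test. The counts in §4 concern the full test and grow rapidly with dimension. We have not measured rejection rates on image data, and we leave open the exponent in Theorem 5 for $p=4,5,6$.

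## 6. REFERENCES

[1] Z. J. Xiang and P. J. Ramadge, "Fast lasso screening tests based on correlations," in *ICASSP*, 2012.

[2] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination in sparse supervised learning," arXiv:1009.3515, 2010.

[3] Z. J. Xiang, Y. Wang, and P. J. Ramadge, "Screening tests for lasso problems," arXiv:1405.4897, 2014.

[4] J. Wang, P. Wonka, and J. Ye, "Lasso screening rules via dual polytope projection," *Journal of Machine Learning Research*, vol. 16, 2015.

[5] J. Liu, Z. Zhao, J. Wang, and J. Ye, "Safe screening with variational inequalities and its application to lasso," in *ICML*, 2014.

[6] O. Fercoq, A. Gramfort, and J. Salmon, "Mind the duality gap: safer rules for the lasso," in *ICML*, 2015.

[7] H. Yamada and M. Yamada, "Dynamic Sasvi: strong safe screening for norm-regularized least squares," arXiv:2102.04108, 2021.

[8] T.-L. Tran, C. Elvira, H.-P. Dang, and C. Herzet, "Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces," arXiv:2203.00987, 2022.

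[9] S. Perkins and J. Theiler, "Online feature selection using grafting," in *ICML*, 2003.

[10] J. Liang and C. Poon, "Screening for sparse online learning," arXiv:2101.06982, 2021.

[11] R. Sibson, "A brief description of natural neighbour interpolation," in *Interpreting Multivariate Data*, Wiley, 1981.

[12] P. K. Agarwal, J. Gao, L. J. Guibas, H. Kaplan, N. Rubin, and M. Sharir, "Stable Delaunay graphs," *Discrete & Computational Geometry*, vol. 54, 2015.

[13] M. L. Hetland, T. Skopal, J. Lokoč, and C. Beecks, "Ptolemaic access methods: challenging the reign of the metric space model," *Information Systems*, vol. 38, 2013.

[14] C. J. Stone, "Consistent nonparametric regression," *Annals of Statistics*, vol. 5, 1977.

[15] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[16] S. Arya and D. M. Mount, "Optimal volume-sensitive bounds for polytope approximation," in *Symposium on Computational Geometry*, 2023.
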